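# Optimal Calderón–Zygmund decompositions of matrices on products of trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix whose rows and columns carry tree metrics can be split into a mixed Hölder matrix and a matrix of small support. The known splittings bound the support by a Besov norm, and they can change almost every entry when a vanishing fraction would do. We ask for the best splitting of a given matrix and find it up to constant factors, for arrays with any number of axes. Suppose an array with $n$ entries obeys the mixed Hölder inequality with constant $\lambda$ away from an unknown set $E$. A randomized algorithm using $O(n\log^2n)$ operations makes it mixed Hölder with constant $C\lambda$ by changing a set of measure at most $C|E|$. Even the existence of such a correction needs proof, since McShane's extension theorem fails for mixed differences.

The main tool is an exact expansion in indicators of rectangles whose coefficients are bounded by local quantiles of the mixed differences. It also gives near-minimal Besov expansions for all $p>0$, the minimax rate of recovery from adversarial outliers, and an extension theorem for mixed Hölder functions on the torus.

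*Keywords:* Mixed Hölder; Tree metric; Calderón–Zygmund decomposition; Median decomposition; Extension theorem; Besov space

## 1. Introduction

How many entries of a matrix $f$ must be changed to make it mixed Hölder, and how can they be found? A Calderón–Zygmund decomposition $f=g+b$, with $g$ mixed Hölder and $b$ of small support, bounds this number from above. Our subject is the optimum,

$$\Delta(f,\lambda)=\min\big\{\,|\{f\ne h\}| : M(h,\alpha)\le\lambda\,\big\}, \tag{1}$$

where $M(h,\alpha)$ is the mixed variation, defined in Section 2.

Sections 1.1–1.3 review the earlier work that bears on this question, and Section 1.4 describes our answer.

### 1.1. Calderón–Zygmund decompositions on trees

Gavish and Coifman [1] obtained a decomposition on a product of two trees by splitting the tensor Haar series. Ankenman and Leeb [2] extended it to a scale of Besov spaces. They also introduced a second decomposition, which splits an expansion $f=\sum_Ra_R\chi_R$ in indicators of rectangles. Such expansions are not unique, and they select one by minimizing a weighted $\ell_p$ norm, with $p=1$ in computations. Later work on paraproducts over trees [3] concerns remainders that are smoother, rather than remainders of small support.

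The decompositions of [1,2] give $M(g,\alpha)\le C\lambda$ and $|\operatorname{supp}b|\le C\lambda^{-p}\|f\|^p$ for a Besov norm $\|f\|$. One large entry makes this bound vacuous, although it barely affects (1). We will see that the Haar and $\ell_1$ decompositions themselves can be far from optimal.

### 1.2. Extension and correction of Lipschitz functions

On a single metric space the question is well understood. By McShane's theorem [4], a function that is Hölder off a set $E$ can be corrected on $E$ alone. The analogue of (1) is therefore the smallest measure of a set meeting every pair that violates the Hölder inequality. Extension of this kind underlies Lipschitz truncation [5] and algorithms for testing and correcting Lipschitz functions [6,7].

For mixed differences McShane's theorem is false. Delete the diagonal of a $3\times3$ matrix. No $2\times2$ submatrix survives, so the remaining entries satisfy the mixed Hölder inequality vacuously. Yet the quantity

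$$f_{12}-f_{13}+f_{23}-f_{21}+f_{31}-f_{32}$$

may be arbitrarily large, and in any completion it is a sum of two mixed differences.

The case $\lambda=0$ involves only one scale. It can be handled by freezing a random base point, the coning argument familiar from coboundary expansion and direct sum testing [8,9]. For $\lambda>0$ that argument produces a different approximation on every rectangle, and these approximations must be reconciled.

### 1.3. Median decompositions

In one parameter, outliers are neutralized by replacing means with medians. On a single tree a function is the telescoping sum of the differences between its medians on child and parent folders. Each difference is bounded by a quantile of the local oscillation. Ideas of this kind appear in the work of Strömberg [10], in Lerner's formula [11], and in the median pyramids of Donoho and Yu [12]. DeVore and Popov [13] use local near-best approximations in a similar way for Besov spaces with $p<1$.

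Linear expansions pass to products by acting in one variable at a time. Medians do not, because they are not additive. Nor is there a direct substitute for the one-parameter stopping argument, since the maximal rectangles in a set can overlap heavily.

### 1.4. The contributions of this paper

In Section 3 we construct a replacement for the median telescoping sum on a product of any number of trees (Theorem 1). For a matrix, each coefficient is an alternating sum of eight entries along a closed path. The paths have enough freedom to avoid the outliers, and a discrete Stokes formula shows that the expansion is still exact.

In Section 4 we threshold this expansion. The resulting decomposition is optimal up to constants for every $f$, and for all $\alpha$ and $\lambda$ at once (Theorem 2). It is even competitive with the smallest set that merely meets all violations of the mixed Hölder inequality. Thus McShane's theorem is restored, up to a constant, once the deleted set is enlarged by a constant factor in measure. For two or more axes and $\lambda>0$, we know of no earlier result of either kind. Theorem 3 reduces the loss in the Hölder constant to $1+\epsilon$, while computing (1) exactly is NP-hard. Theorem 4 shows that the same expansion solves the minimization problem of [2] up to a constant, including in the nonconvex range $p<1$.

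Section 5 treats recovery from outliers (Theorem 5) and extension on the torus (Theorem 6). The appendices contain standard estimates and the hardness reduction.

## 2. Preliminaries

Let $X=X_1\times\dots\times X_d$ and $n=\#X$; matrices are the case $d=2$. Each $X_i$ is a finite set with at least two points, carrying a probability measure that charges every point. We write $|\cdot|$ for these measures and for their product. A *random point* of a set is drawn from the normalized measure on that set.

Constants $C$ may depend on $d$, on the balance constants below, and on the exponents $\alpha,p,q$. They never depend on $n$, $f$ or $\lambda$.

### 2.1. Trees, rectangles and mixed variation

Each $X_i$ has a partition tree: a family of nonempty subsets, called *folders*, that contains $X_i$ and the singletons and in which any two members are nested or disjoint. The parent of a folder $I\ne X_i$ is written $I'$. As in [1,2], we assume

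$$0<B_L\le |I|/|I'|\le B_U<1. \tag{2}$$

The distance $d_{X_i}$ between two distinct points is the measure of the smallest folder containing both.

A *rectangle* is a product of folders $R=I_1\times\dots\times I_d$. It is *proper* if $I_i\neq X_i$ for all $i$, and then its parent is $R'=I_1'\times\dots\times I_d'$. Expansions $\sum c_R\chi_R$ always run over proper rectangles.

For $x,y\in X$ and $S\subset\{1,\dots,d\}$, let $x^S$ be the point with coordinates $y_i$ for $i\in S$ and $x_i$ otherwise. These points are the *corners* of the pair $(x,y)$. Let $R_{x,y}$ be the smallest rectangle containing them. The mixed difference and the mixed variation of order $\alpha>0$ are

$$\Box f(x,y)=\sum_S(-1)^{\#S}f(x^S),\qquad M(f,\alpha)=\max_{x,y}\frac{|\Box f(x,y)|}{|R_{x,y}|^\alpha}.$$

For $d=2$ this is the mixed variation of [2]. Note that

$$\Box\chi_R(x,y)=\prod_{i=1}^d\big(\chi_{I_i}(x_i)-\chi_{I_i}(y_i)\big). \tag{3}$$

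Let $\mathcal N$ be the span of the functions that are independent of at least one variable, and write $f\equiv g$ if $f-g\in\mathcal N$. For each fixed $y$,

$$f\equiv\Box f(\cdot,y). \tag{4}$$

Consequently $f\equiv g$ if and only if $\Box f=\Box g$.

### 2.2. Exceptional sets and local oscillation

Fix $\alpha>0$. A set $E\subset X$ is *$\lambda$-exceptional* for $f$ if

$$|\Box f(x,y)|\le\lambda|R_{x,y}|^\alpha\quad\text{whenever no corner of $(x,y)$ lies in $E$.} \tag{5}$$

Let $H(f,\lambda)$ be the smallest measure of such a set. If $M(h,\alpha)\le\lambda$, then $\{f\ne h\}$ is $\lambda$-exceptional. Hence $H(f,\lambda)\le\Delta(f,\lambda)$.

For a rectangle $Q$ and $0<\theta<1$, define the *local oscillation*

$$\operatorname{osc}_\theta(f,Q)=\min\{t\ge0:\ \mathbb P(|\Box f(x,y)|>t)\le\theta\},$$

where $x$ and $y$ are independent random points of $Q$. We also use the strong maximal function $\mathcal Mu(x)=\max_{Q\ni x}|Q|^{-1}\int_Q|u|$, where $Q$ ranges over all rectangles.

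## 3. Expansions that avoid outliers

Put $K=2^dd!$. This section proves the following theorem and shows how to compute its coefficients.

**Theorem 1.** *There is a $\theta=\theta(d,B_L)>0$ such that every function $f$ on $X$ has an expansion $f\equiv\sum_Ra_R\chi_R$ with*

$$|a_R|\le K\operatorname{osc}_\theta(f,R')\quad\text{for every proper rectangle }R. \tag{6}$$

We first construct a large family of exact linear expansions, in which each coefficient reads at most $K$ entries of $f$. We then choose a member of the family that reads only typical entries.

### 3.1. Cochains on a product of trees

An *edge* of a tree is a pair $[I',I]$ consisting of a parent and a child. Its boundary is the formal difference $\partial[I',I]=I-I'$. A *cell* is a formal product $\sigma=\sigma_1\otimes\dots\otimes\sigma_d$, where $\sigma_i$ is a folder or an edge of the $i$th tree. It is a *$k$-cell* if exactly $k$ factors are edges. The $d$-cells correspond to the proper rectangles:

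$$\sigma_R=[I_1',I_1]\otimes\dots\otimes[I_d',I_d].$$

A *face* of a cell is obtained by replacing some of its edges with one of their endpoints. Extending products multilinearly, define

$$\partial\sigma=\sum_{i:\ \sigma_i\text{ is an edge}}(-1)^{e_i}\,\sigma_1\otimes\dots\otimes\partial\sigma_i\otimes\dots\otimes\sigma_d, \tag{7}$$

where $e_i$ counts the edges among $\sigma_{i+1},\dots,\sigma_d$. As usual, $\partial\partial=0$.

A *$k$-cochain* $c$ assigns a function on $X$ to each $k$-cell, and is extended linearly to combinations of cells. Its coboundary is the $(k+1)$-cochain $(Dc)(\sigma)=c(\partial\sigma)$. Thus $DD=0$.

Write $I_k(\sigma)=I$ if $\sigma_k$ is either the folder $I$ or the edge $[I',I]$. A *marking* is a choice, for every $1\le k\le d$ and every $(k-1)$-cell $\sigma$, of a point

$$\xi_\sigma\in I_k(\sigma)\subset X_k.$$

The dimension of a cell thus determines the axis from which its mark is taken. For a $(k-1)$-cochain $c$, let $(P_kc)(\sigma)$ be the function $c(\sigma)$ with its $k$th variable frozen at $\xi_\sigma$.

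Given $f$, let $c_0$ take the value $f$ on every $0$-cell, and set

$$c_k=DP_kc_{k-1},\qquad 1\le k\le d. \tag{8}$$

This recursion is modeled on the zigzag in Weil's proof of de Rham's theorem; see [14]. We have $Dc_0=0$ because $c_0$ is constant, and $Dc_k=0$ for $k\geq1$ because $DD=0$. The values of $c_k$ do not depend on $x_1,\dots,x_k$. In particular,

$$a_R(f)=c_d(\sigma_R)$$

is a number. Unwinding (8) gives

$$a_R(f)=\sum\pm f(\xi_{\sigma^0},\xi_{\sigma^1},\dots,\xi_{\sigma^{d-1}}). \tag{9}$$

The sum is over all sequences $\sigma^0,\dots,\sigma^{d-1},\sigma_R$ in which $\sigma^j$ is a $j$-cell and each cell is a face of the next. A $k$-cell has $2k$ faces of dimension $k-1$, so there are $K$ terms. Every face $\sigma$ of $\sigma_R$ has $I_k(\sigma)\in\{I_k,I_k'\}$, so all the points in (9) lie in $R'$.

When $d=2$, the cell $\sigma_R$ is a square. Its vertices are marked by rows $r_1,\dots,r_4$ and its sides by columns $s_1,\dots,s_4$, in cyclic order. With $r_5=r_1$,

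$$a_R(f)=\pm\sum_{j=1}^4\big(f(r_{j+1},s_j)-f(r_j,s_j)\big).$$

If each mark depends only on the folder from which it is taken, this collapses to the four-point difference used in sparse grid interpolation [15]. We will let a mark depend on the whole cell.

### 3.2. The reconstruction identity

**Proposition 1.** *For every marking, the linear functionals $a_R$ vanish on $\mathcal N$, and $f\equiv\sum_Ra_R(f)\chi_R$ for every $f$.*

**Proof.** If $f$ is independent of $x_k$, then so are the values of $c_{k-1}$. Hence $c_k=Dc_{k-1}=0$, and so $c_d=0$. This proves the first assertion.

For the second, we begin by showing that

$$c_k(\sigma)=0\quad\text{if $\sigma_i$ is a singleton folder for some $i\le k$.} \tag{10}$$

Let $\sigma_i=\{w\}$. Every face of $\sigma$ has this same $i$th factor. If $k=i$, all the $(i-1)$-dimensional faces of $\sigma$ must therefore be marked by $w$, and

$$c_i(\sigma)=(Dc_{i-1})(\sigma)\big|_{x_i=w}=0.$$

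For $k>i$, (10) follows from (8) by induction on $k$.

Now fix $y,z\in X$. The path from $\{z_i\}$ to $\{y_i\}$ in the $i$th tree is

$$\gamma_i=\sum_{I\ne X_i}\big(\chi_I(y_i)-\chi_I(z_i)\big)[I',I],$$

and $\partial\gamma_i=\{y_i\}-\{z_i\}$ by telescoping. Put $\nabla_iu=u|_{x_i=y_i}-u|_{x_i=z_i}$. We claim that for $0\le k\le d$ and any folders $J_{k+1},\dots,J_d$,

$$c_k(\gamma_1\otimes\dots\otimes\gamma_k\otimes J_{k+1}\otimes\dots\otimes J_d)=\nabla_1\cdots\nabla_kf. \tag{11}$$

For $k=0$ this is the definition of $c_0$. For $k\ge1$, the left side is $P_kc_{k-1}$ evaluated on the boundary of its argument. By (7), that boundary has one term containing $\partial\gamma_i$ for each $i\le k$. The terms with $i<k$ contribute nothing, by (10) applied to $c_{k-1}$. The remaining term is

$$\gamma_1\otimes\dots\otimes\gamma_{k-1}\otimes(\{y_k\}-\{z_k\})\otimes J_{k+1}\otimes\dots\otimes J_d.$$

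Here the cells with $k$th factor $\{y_k\}$ are all marked by $y_k$, and those with $k$th factor $\{z_k\}$ by $z_k$. By the induction hypothesis, this term contributes $\nabla_k(\nabla_1\cdots\nabla_{k-1}f)$. This proves (11).

Finally, (3) gives $\gamma_1\otimes\dots\otimes\gamma_d=\sum_R\Box\chi_R(y,z)\,\sigma_R$. The case $k=d$ of (11) therefore reads

$$\sum_Ra_R(f)\,\Box\chi_R(y,z)=\Box f(y,z).$$

Since $y$ and $z$ were arbitrary, the proof is complete. □

### 3.3. Choosing the marks

Define

$$N=K(1+B_L^{-1})^d,\qquad A=4N/B_L,\qquad\tau=\tfrac12A^{-d},\qquad\theta=\tau/8.$$

**Lemma 1.** *For each proper rectangle $R$, let $F_R\subset R'$ satisfy $|F_R|\le\tau|R'|$. Then there is a marking such that, for every $R$, none of the points in (9) lies in $F_R$.*

**Proof.** A *$k$-flag* is a list $\pi=(\sigma^0,\dots,\sigma^{k-1};R)$ in which $\sigma^j$ is a $j$-dimensional face of $\sigma_R$ and each cell is a face of the next. Once these cells are marked, put

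$$\rho(\pi)=\mathbb P\big((\xi_{\sigma^0},\dots,\xi_{\sigma^{k-1}},x_{k+1},\dots,x_d)\in F_R\big),$$

where $x$ is a random point of $R'$. We mark the cells in order of dimension so that

$$\rho(\pi)\le A^k\tau\quad\text{for every $k$-flag }\pi. \tag{12}$$

For $k=0$ this is the hypothesis.

Assume (12) for $k-1$, and let $\sigma$ be a $(k-1)$-cell. By (2), a folder is an endpoint of at most $1+B_L^{-1}$ edges, so $\sigma$ is a face of at most $(1+B_L^{-1})^d$ cells $\sigma_R$. Hence at most $N$ of the $k$-flags have $\sigma^{k-1}=\sigma$.

For each of these flags, $\rho(\pi)$ is a function of the single undetermined mark $\xi_\sigma$. Its average over the $k$th side $I_k'$ of $R'$ is the value of $\rho$ on a $(k-1)$-flag, and so is at most $A^{k-1}\tau$. Since $I_k(\sigma)$ is $I_k$ or $I_k'$, its average over $I_k(\sigma)$ is at most $A^{k-1}\tau/B_L$. The sum over these flags therefore has average at most $A^k\tau/4$. By Markov's inequality, a random point $\xi_\sigma\in I_k(\sigma)$ satisfies

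$$\max_{\pi:\ \sigma^{k-1}=\sigma}\rho(\pi)\le\tfrac12A^k\tau \tag{13}$$

with probability at least $1/2$. Choosing such a mark for each $\sigma$ gives (12) for $k$.

When $k=d$, the number $\rho(\pi)$ is $0$ or $1$, and it is at most $A^d\tau=1/2$. So it is $0$. □

**Proof of Theorem 1.** Fix a proper rectangle $R$ and put $t=\operatorname{osc}_\theta(f,R')$. For $y\in R'$, let $p_y(s)$ be the probability that $|\Box f(x,y)|>s$ for a random $x\in R'$. The average of $p_y(t)$ over $y\in R'$ is at most $\tau/8$. Hence there are $y_R\in R'$ and $t_R\geq0$ with

$$t_R\le\operatorname{osc}_\theta(f,R'),\qquad p_{y_R}(t_R)\le\tau. \tag{14}$$

Apply Lemma 1 to the sets $F_R=\{x\in R':|\Box f(x,y_R)|>t_R\}$, and let $a_R=a_R(f)$. Proposition 1 gives $f\equiv\sum_Ra_R\chi_R$. Together with (4), it also gives

$$a_R=a_R\big(\Box f(\cdot,y_R)\big).$$

By (9), the right side is a signed sum of $K$ values of $\Box f(\cdot,y_R)$ on $R'\setminus F_R$. So $|a_R|\le Kt_R$. □

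### 3.4. Computing the expansion

We count an arithmetic operation, a comparison, or a draw of a random point from a folder as one operation.

**Proposition 2.** *A randomized algorithm computes an expansion $f\equiv\sum_Ra_R\chi_R$ in $O(n\log^2n)$ operations. It satisfies (6) with probability at least $1-1/n$.*

**Proof.** Let $m=\lceil C\log n\rceil$. For each proper $R$, draw $m$ candidates $y\in R'$. For each candidate, form the empirical version $\hat p_y$ of $p_y$ from $m$ further points. By the Dvoretzky–Kiefer–Wolfowitz inequality [16], $\sup_s|\hat p_y(s)-p_y(s)|\le\tau/4$ except with probability $2e^{-m\tau^2/8}$. By Markov's inequality, some candidate has $p_y(\operatorname{osc}_\theta(f,R'))\le\tau/4$, except with probability $2^{-m}$. Choose a candidate $y_R$ and a number $t_R\geq0$ that minimize $t_R$ subject to $\hat p_{y_R}(t_R)\le\tau/2$. Outside the failure events, (14) holds.

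Next mark the cells in order of dimension. For a $(k-1)$-cell, draw $m$ candidate marks. For each candidate, estimate each probability in (13) from $m$ samples. Except with probability $2^{-m}+2Nme^{-m\tau^2/8}$, some candidate satisfies (13) and all estimates are accurate to within $\tau/4$. The candidate with the smallest estimated maximum then satisfies (12). Finally, evaluate (9).

There are fewer than $4^dn$ cells, and each costs $O(m^2)$ operations, using linear-time selection for the quantiles. For $C$ large, a union bound gives the stated probability. □

The algorithm is local. Once its random draws are fixed, $a_R$ involves only the cells $\sigma_{\tilde R}$ that share a vertex with $\sigma_R$. It can therefore be computed from $O(\log^2n)$ entries of $f$.

## 4. Optimal Calderón–Zygmund decompositions

### 4.1. Thresholding the expansion

Fix coefficients $a_R$ as in Theorem 1. Given $\alpha>0$ and $\lambda\ge0$, call $R$ *large* if $|a_R|>K\lambda|R'|^\alpha$. Define the bad and good functions by

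$$b_\lambda=\sum_{R\text{ large}}a_R\chi_R,\qquad g_\lambda=f-b_\lambda, \tag{15}$$

and let $E_\lambda$ be the union of the large rectangles. Put $\kappa=2^{-d}\theta$ and

$$f^\#_\alpha(x)=\max_{Q\ni x}|Q|^{-\alpha}\operatorname{osc}_\theta(f,Q).$$

Our main result is the following.

**Theorem 2.** *For every $f$, every $\alpha>0$ and every $\lambda\ge0$, the decomposition $f=g_\lambda+b_\lambda$ has these properties:*

1. *$M(g_\lambda,\alpha)\le C\lambda$.*
2. *The support of $b_\lambda$ lies in $E_\lambda$, and every $\lambda$-exceptional set $E$ satisfies*
$$E_\lambda\subset\{f^\#_\alpha>\lambda\}\subset\{\mathcal M\chi_E>\kappa\}.$$
3. *$|E_\lambda|\le CH(f,\lambda)\le C\Delta(f,\lambda)$, where $C=C(d,B_L)$.*
4. *The sets $E_\lambda$ decrease as $\lambda$ increases.*

**Proof.** Modulo $\mathcal N$, the function $g_\lambda$ is the sum of the terms that are not large. Property 1 thus follows from Lemma 2 in Appendix A. Property 4 is immediate, and the first inclusion in property 2 follows from (6).

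Let $E$ be $\lambda$-exceptional, and let $Q$ be a rectangle with $|E\cap Q|\le\kappa|Q|$. Each corner of a random pair in $Q$ is itself a random point of $Q$. So with probability at least $1-2^d\kappa=1-\theta$ no corner lies in $E$, and then (5) gives $|\Box f(x,y)|\le\lambda|Q|^\alpha$. We have shown that

$$|E\cap Q|\le\kappa|Q|\quad\Longrightarrow\quad\operatorname{osc}_\theta(f,Q)\le\lambda|Q|^\alpha. \tag{16}$$

This proves the second inclusion. Property 3 now follows from Lemma 3. □

The optimum (1) is therefore described by a single explicit function.

**Corollary 1.** $\ \Delta(f,C\lambda)\le|\{f_\alpha^\#>\lambda\}|\le CH(f,\lambda)\le C\Delta(f,\lambda).$

In particular, $\sup_\lambda\lambda\,\Delta(f,\lambda)^{1/p}$ is comparable to the weak $L^p$ norm of $f_\alpha^\#$. This characterizes the arrays that admit decompositions with the decay obtained in [1,2].

Applying Theorem 2 after extending by zero gives a substitute for McShane's theorem.

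**Corollary 2.** *Let $f$ be defined on $X\setminus E$ and satisfy (5). Then there is a function $g$ on $X$ with $M(g,\alpha)\le C\lambda$ that equals $f$ outside $\{\mathcal M\chi_E>\kappa\}$, a set of measure at most $C|E|$.*

The example in Section 1.2 shows that some enlargement of $E$ is necessary. We will need one further consequence.

**Corollary 3.** *If $M(u,\alpha)\le\lambda$ and $|\operatorname{supp}u|\le\delta$, then $u\equiv\sum_{R\subset\Omega}c_R\chi_R$, where $|\Omega|\le C\delta$ and $|c_R|\le K\lambda|R'|^\alpha$.*

**Proof.** Expand $u$ by Theorem 1. The bound on $c_R$ follows from (6). The support of $u$ is $0$-exceptional, so we may take $\Omega=E_0$ in Theorem 2. □

### 4.2. The two constant factors

Compared with (1), Theorem 2 loses one factor in the mixed variation and another in the support. The first can be brought arbitrarily close to $1$.

**Theorem 3.** *Let $0<\epsilon\le1$. Starting from $g_\lambda$ and solving one linear program with $O(n)$ variables and $O(n^2)$ constraints, one obtains a function $g$ with*

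$$M(g,\alpha)\le(1+\epsilon)\lambda,\qquad|\{f\ne g\}|\le C\epsilon^{-1}\Delta(f,\lambda).$$

**Proof.** If $\lambda=0$, take $g=g_0$. Otherwise, minimize $\int_Xs$ over coefficients $c_R$ and functions $s\geq0$, subject to

$$M\Big(g_\lambda-\sum_Rc_R\chi_R,\ \alpha\Big)\le\lambda,\qquad|c_R|\le s(x)|R'|^\alpha\quad\text{for }x\in R.$$

Let $h$ attain the minimum $\delta=\Delta(f,\lambda)$ in (1). Then $g_\lambda-h$ has mixed variation at most $C\lambda$ and support of measure at most $C\delta$. Corollary 3 gives a feasible point with $s=C\lambda\chi_\Omega$. Hence an optimal pair $(c,s)$ has $\int s\le C\lambda\delta$.

Let $C_\alpha$ be the constant of Lemma 2. Let $b$ be the sum of the terms $c_R\chi_R$ with $|c_R|>\epsilon\lambda|R'|^\alpha/C_\alpha$, and put $g=g_\lambda-b$. The sum of the other terms has mixed variation at most $\epsilon\lambda$, so $M(g,\alpha)\le(1+\epsilon)\lambda$. The support of $b$ lies in $\{s>\epsilon\lambda/C_\alpha\}$, which has measure at most $C\delta/\epsilon$. Since $f-g=b_\lambda+b$, the result follows. □

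The second factor cannot be replaced by $1$ in polynomial time unless P = NP, whatever the first factor is. This follows by taking $\lambda=0$ and applying the next statement, which is proved in Appendix B.

**Proposition 3.** *For integer matrices with normalized counting measure, computing $\Delta(f,0)$ is NP-hard.*

### 4.3. Comparison with the Haar and $\ell_1$ decompositions

Let $X_1=X_2=\{1,2,3,4\}^k$ with normalized counting measure. The folders are the sets of words with a given prefix. Put $Z=\{1,2,3\}^k$ and $f=t\chi_{Z\times Z}$, where $t>0$. Then $\Delta(f,\lambda)\le(9/16)^k$, so (15) changes at most a fraction $C(9/16)^k$ of the entries. We show that both decompositions tested in [2] change nearly all of them, once $t$ is large compared with the threshold.

Some tensor Haar function at the coarsest scale has a nonzero inner product with $\chi_{Z\times Z}$. For large $t$, the bad set of [2, Theorem 6] is therefore all of $X$. The bad function is $t(\chi_Z-|Z|)\otimes(\chi_Z-|Z|)$, which vanishes nowhere.

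The second method, with the parameters $p=\alpha=1$ used in [2], minimizes $\sum|c_R|$ subject to $f\equiv\sum c_R\chi_R$. Call a maximal folder disjoint from $Z$ a *gap*. Since $f\equiv t\chi_{Z^c\times Z^c}$, one expansion has $c_R=t$ on products of two gaps and $c_R=0$ elsewhere. We claim that it is the unique minimizer.

Define a signed measure $\mu$ on $X_1$ by spreading mass $1$ uniformly over each gap, and spreading negative mass uniformly over $Z$ so that $\mu(X_1)=0$. The folders of depth $j$ that meet $Z$ have a common mass $\mu_j$. From $\mu_0=0$ and $\mu_j=3\mu_{j+1}+1$ we get $\mu_j=-(1-3^{-j})/2$. Hence $\mu\otimes\mu$ equals $1$ on products of gaps and has absolute value less than $1$ on all other rectangles. It also annihilates $\mathcal N$. Every expansion therefore satisfies

$$\sum_R|c_R|\ge\int f\,d(\mu\otimes\mu).$$

Equality holds for the expansion above, and it forces $c_R=0$ except on products of gaps. Evaluating $\Box f(x,y)$ with $x$ in such a product and $y\in Z\times Z$ then gives $c_R=t$, which proves the claim.

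For large $t$, the bad function of [2, Theorem 7] is thus $t\chi_{Z^c\times Z^c}$. Its support has measure $(1-(3/4)^k)^2$ and contains none of the nonzero entries of $f$.

### 4.4. Besov norms

For $\alpha>0$ and $0<p<\infty$, consider two seminorms from [2]:

$$\|f\|_{\alpha,p}=\Big(\sum_Q|Q|^{-\alpha p-1}\int_Q\int_Q|\Box f|^p\Big)^{1/p},\qquad\|f\|^{(4)}_{\alpha,p}=\inf_{f\equiv\sum c_R\chi_R}\Big(\sum_R|R|^{1-\alpha p}|c_R|^p\Big)^{1/p}.$$

We let $Q$ range over all rectangles, whereas [2] uses only proper ones. The extra terms are needed to detect the indicator of a product of children of the roots.

**Theorem 4.** *For all $\alpha>0$ and $0<p<\infty$, the coefficients of Theorem 1 satisfy*

$$\|f\|^{(4)}_{\alpha,p}\le\Big(\sum_R|R|^{1-\alpha p}|a_R|^p\Big)^{1/p}\le C\|f\|_{\alpha,p}\le C'\|f\|^{(4)}_{\alpha,p}.$$

**Proof.** The first inequality holds by definition. Chebyshev's inequality gives

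$$\operatorname{osc}_\theta(f,Q)^p\le\theta^{-1}|Q|^{-2}\int_Q\int_Q|\Box f|^p.$$

Each $Q$ is the parent of at most $B_L^{-d}$ rectangles, all of measure comparable to $|Q|$. So the second inequality follows from (6).

For the third, let $f\equiv\sum c_R\chi_R$ and put $\beta=\alpha/2$. By (3), only rectangles $R\subset Q$ contribute to $\Box f$ on $Q\times Q$. By (A.1),

$$\sum_{R\subset Q}|c_R|\chi_R\le C|Q|^\beta\max_{R\subset Q}\big(|c_R||R|^{-\beta}\chi_R\big).$$

Applying this at each corner, and bounding the $p$th power of the maximum by a sum, we get

$$\frac1{|Q|}\int_Q\int_Q|\Box f|^p\le C|Q|^{\beta p}\sum_{R\subset Q}|c_R|^p|R|^{1-\beta p}.$$

Multiply by $|Q|^{-\alpha p}$ and sum over $Q$. Since $\sum_{Q\supset R}|Q|^{-\beta p}\le C|R|^{-\beta p}$ by (A.1), the result follows. □

In particular, $|E_\lambda|\le C\lambda^{-p}(\|f\|^{(4)}_{\alpha,p})^p$. The decomposition (15) thus meets the guarantee of [2, Theorem 7], up to a constant, for every $p$ at once.

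For $p<1$, Theorem 4 corrects [2, Section 5.1]. It is stated there that $\|f\|^{(4)}_{\alpha,p}$ is equivalent to the Haar coefficient norm and not to $\|f\|_{\alpha,p}$. The Haar equivalence fails when $\alpha<1/p-1$. Indeed, a small proper rectangle has $\|\chi_R\|^{(4)}_{\alpha,p}\le|R|^{1/p-\alpha}$, while some Haar coefficient of $\chi_R$ at the coarsest scale is comparable to $|R|$ in size.

## 5. Recovery and extension

### 5.1. Lower-order differences

The mixed variation does not see $\mathcal N$, so it cannot detect a constant added to a whole row. To recover an array we must also control differences of lower order.

For $S\subset\{1,\dots,d\}$, put $\Box_Sf(x,y)=\sum_{T\subset S}(-1)^{\#T}f(x^T)$. For $G\subset X$, let $\|f\|_{\Lambda^\alpha(G)}$ be the least $\lambda\geq0$ such that

$$|\Box_Sf(x,y)|\le\lambda\prod_{i\in S}d_{X_i}(x_i,y_i)^\alpha \tag{17}$$

for every $S$, including $S=\emptyset$, whenever all the points $x^T$ with $T\subset S$ lie in $G$.

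**Proposition 4.** *Given $f$, $\alpha$ and $\lambda$, there is a function $g$ with $\|g\|_{\Lambda^\alpha(X)}\le C\lambda$ such that $\{f\ne g\}\subset\{\mathcal M\chi_E>\kappa\}$ for every set $E$ with $\|f\|_{\Lambda^\alpha(X\setminus E)}\le\lambda$. It can be computed as in Proposition 2.*

**Proof.** Adjoin a point $*$ of mass $1/2$ to each $X_i$, and halve the other masses. Give the enlarged set $\bar X_i$ the tree whose root has children $X_i$ and $\{*\}$, with the old tree below $X_i$. Since $B_L\le1/2$, the constants $B_L$ and $\kappa$ are unchanged, and $B_U$ becomes $\max(B_U,1/2)$.

For a function $w$ on $\bar X=\prod\bar X_i$, define $w^\flat$ on $X$ by $w^\flat(x)=\Box w(x,(*,\dots,*))$. Let $y_S$ have coordinates $y_i$ for $i\in S$ and $*$ otherwise. If $x,y\in X$ and $x_i\neq y_i$ for $i\in S$, then

$$\Box_Sw^\flat(x,y)=\Box w(x,y_S),\qquad|R_{x,y_S}|=2^{-\#S}\prod_{i\in S}d_{X_i}(x_i,y_i). \tag{18}$$

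Up to exchanging coordinates between its two points, every pair in $\bar X$ that differs in all coordinates has the form $(x,y_S)$.

Let $\bar f$ be the extension of $f$ by zero, so that $\bar f^\flat=f$. By (18), each set $E$ in the statement is $2^{d\alpha}\lambda$-exceptional for $\bar f$. Let $w$ be the good function of $\bar f$ at that level, and put $g=w^\flat$. Then (18) gives $\|g\|_{\Lambda^\alpha(X)}\le M(w,\alpha)\le C\lambda$.

If $f(x)\ne g(x)$, then $\chi_R^\flat(x)\ne0$ for some large $R$. By (3), each side of $R$ either contains $x_i$ or equals $\{*\}$, so $x\in R'$. By (6) and (16), $E$ has density greater than $\kappa$ in $R'$. Its density in the rectangle $R'\cap X$ is at least as large, so $\mathcal M\chi_E(x)>\kappa$. □

### 5.2. Recovery from adversarial outliers

**Theorem 5.** *Let $1<q<\infty$. Suppose $\|h\|_{\Lambda^\alpha(X)}\le\lambda$, and let $f$ differ from $h$ arbitrarily on an unknown set of measure at most $\delta$. Then the function $g$ of Proposition 4 satisfies*

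$$\|g-h\|_q\le C\lambda\,\delta^{\alpha+1/q}.$$

*If $\min_x|\{x\}|\le\delta\le1$, every estimator has worst-case error at least $\lambda(B_L\delta)^{\alpha+1/q}$.*

The estimator does not use $\delta$. Unlike the rate for Gaussian noise in [2], this rate has no logarithmic factor.

**Proof.** The function $u=g-h$ has $\|u\|_{\Lambda^\alpha(X)}\le C\lambda$ and $|\operatorname{supp}u|\le C\delta$. By (18), its extension by zero satisfies $M(\bar u,\alpha)\le C\lambda$. Corollary 3 gives $\bar u\equiv w$ on $\bar X$, where

$$|w|\le C\lambda\sum_{R\subset\Omega}|R|^\alpha\chi_R,\qquad|\Omega|\le C\delta.$$

By Lemma 4, $\|w\|_{L^q(\bar X)}\le C\lambda\delta^{\alpha+1/q}$. Now $u=w^\flat$. For a random $x\in X$, each corner of $(x,(*,\dots,*))$ has density at most $2^d$ with respect to the measure on $\bar X$. Hence $\|u\|_q\le C\|w\|_{L^q(\bar X)}$, which proves the upper bound.

For the lower bound, descend from $X$ toward its lightest point, replacing one side by a child at each step. This produces a rectangle with $B_L\delta\le|R|\le\delta$. Both functions $h=\pm\lambda|R|^\alpha\chi_R$ satisfy (17), and both can be corrupted to $f=0$. Any estimate is at distance at least $\lambda|R|^{\alpha+1/q}$ from one of them. □

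### 5.3. Averaging over trees

The enlargement of $E$ in Proposition 4 can be bounded without reference to a particular tree. We can therefore average over trees without losing exact agreement with $f$. Averaging over shifted trees is used for denoising in [2, Section 4.4], and random partitions were used for Lipschitz extension by Lee and Naor [17].

On the torus $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, define $\|f\|_{\Lambda^\alpha(G)}$ by (17), with arc length in place of the tree metrics.

**Theorem 6.** *Let $0<\alpha<1$, and let $G\subset\mathbb T^d$ be measurable with $|\mathbb T^d\setminus G|<\delta$. If $f$ is measurable on $G$ and $\|f\|_{\Lambda^\alpha(G)}\le\lambda$, then there is a function $g$ with $\|g\|_{\Lambda^\alpha(\mathbb T^d)}\le C(d,\alpha)\lambda$ that equals $f$ outside a set of measure at most $C(d)\delta$.*

**Proof.** By Lusin's theorem we may assume that $G$ is compact and $f$ is continuous on $G$. For $k\ge1$, choose a translate $\Gamma_k$ of $(2^{-k}\mathbb Z/\mathbb Z)^d$ in which the proportion of points outside $G$ is at most $\delta$. Set $f=0$ at those points.

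Give each factor of $\Gamma_k$ normalized counting measure and the dyadic tree of arcs, rotated by an independent uniform multiple of $2^{-k}$. Each tree metric dominates arc length. So for each rotation, Proposition 4 gives a function of tree norm at most $C\lambda$ that equals $f$ outside

$$\Omega_k=\{\mathcal M^*\chi_{\Gamma_k\setminus G}>\kappa\}.$$

Here $\mathcal M^*$ is the maximal operator over all products of arcs in $\Gamma_k$. The set $\Omega_k$ contains $\Gamma_k\setminus G$ and does not depend on the rotation. By the Hardy–Littlewood inequality in $L^2$, applied in each variable, it contains at most a proportion $C(d)\delta$ of $\Gamma_k$.

Let $g_k$ be the average of these functions over all rotations. Two points at distance $r$ lie in different folders of measure $2^{-j}$ with probability at most $2^jr$. The expected $\alpha$th power of their tree distance is thus at most

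$$\sum_{j\ge1}2^{-(j-1)\alpha}\min(1,2^jr)\le Cr^\alpha,$$

since $0<\alpha<1$. The rotations are independent, so $\|g_k\|_{\Lambda^\alpha(\Gamma_k)}\le C\lambda$ with respect to arc length. Moreover, $g_k=f$ on $\Gamma_k\setminus\Omega_k$.

The functions $g_k$ are uniformly bounded and uniformly Hölder. Extend them to $\mathbb T^d$ by McShane's theorem, and pass to a subsequence converging uniformly to a function $g$. Approximating any pair of points by grid points shows that $\|g\|_{\Lambda^\alpha(\mathbb T^d)}\le C\lambda$.

For $\eta>0$, the compact set $\{x\in G:|f(x)-g(x)|\le\eta\}$ contains $\Gamma_k\setminus\Omega_k$ for all large $k$ in the subsequence. The uniform measures on $\Gamma_k$ converge weakly to Lebesgue measure, so this set has measure at least $1-C(d)\delta$. Letting $\eta\to0$ completes the proof. □

## 6. Conclusion

Up to constants, the cost of making an array mixed Hölder equals the cost of meeting its violated inequalities. A single expansion, computable in nearly linear time, attains this cost at every smoothness and every threshold. The construction rests on two facts. The reconstruction identity holds for every marking, and each mark affects only boundedly many coefficients. Outliers can therefore be avoided by local choices, with no loss depending on the depth of the trees.

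Our constants are large, and we have not tried to optimize them or tested the algorithm numerically. We do not know whether a polynomial-time method can keep the mixed variation at most $\lambda$ while losing only a constant factor in the support. We also do not know whether Theorem 6 holds for $\alpha=1$.

## Appendix A. Estimates on products of trees

By (2), the measures along a chain of folders decay geometrically. Summing in each variable separately, we obtain, for $\beta>0$,

$$\sum_{R:\ x\in R\subset Q}|R|^\beta\le\frac{|Q|^\beta}{(1-B_U^\beta)^d},\qquad\sum_{Q:\ Q\supset R}|Q|^{-\beta}\le\frac{|R|^{-\beta}}{(1-B_U^\beta)^d}. \tag{A.1}$$

For $d=2$, the next lemma is [2, Proposition 1].

**Lemma 2.** *If $|c_R|\le\lambda|R'|^\alpha$ for all proper $R$, then $M(\sum c_R\chi_R,\alpha)\le C_\alpha\lambda$, where $C_\alpha=2^d(1-B_U^\alpha)^{-d}$.*

**Proof.** Let $J_i$ be the $i$th side of $R_{x,y}$. The folders containing exactly one of $x_i$ and $y_i$ form at most two chains, and their parents lie in $J_i$. Hence

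$$\sum_{I\ne X_i}|I'|^\alpha\,|\chi_I(x_i)-\chi_I(y_i)|\le\frac{2|J_i|^\alpha}{1-B_U^\alpha}.$$

Multiply over $i$ and use (3). □

**Lemma 3.** *For $E\subset X$ and $t>0$, we have $|\{\mathcal M\chi_E>t\}|\le4^dt^{-2}|E|$.*

**Proof.** The operator $\mathcal M$ is dominated by the composition of the maximal operators of the $d$ trees. Each of these has norm at most $2$ on $L^2$, by Doob's inequality. Now apply Chebyshev's inequality. □

**Lemma 4.** *For $\alpha>0$, $1<q<\infty$ and $\Omega\subset X$,*

$$\Big\|\sum_{R\subset\Omega}|R|^\alpha\chi_R\Big\|_q\le C|\Omega|^{\alpha+1/q}.$$

**Proof.** Choose $0<\beta\le\alpha$ with $1/r:=\beta+1/q<1$. Define $Tv=\sum_Q|Q|^{\beta-1}(\int_Qv)\chi_Q$, summing over all rectangles.

When $d=1$ we follow Hedberg [18]. Splitting the sum at $|Q|=t$ gives

$$|Tv|\le C\big(t^\beta\mathcal Mv+t^{-1/q}\|v\|_r\big)$$

for every $t>0$. Optimizing in $t$ yields $|Tv|\le C(\mathcal Mv)^{r/q}\|v\|_r^{1-r/q}$. So $T$ is bounded from $L^r$ to $L^q$, by Doob's inequality.

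For general $d$, the operator $T$ is a tensor product of such operators. Since $r\le q$, Minkowski's integral inequality shows that it is again bounded from $L^r$ to $L^q$. The function in the statement is at most $|\Omega|^{\alpha-\beta}T\chi_\Omega$. Its norm is therefore at most $C|\Omega|^{\alpha-\beta+1/r}=C|\Omega|^{\alpha+1/q}$. □

## Appendix B. Proof of Proposition 3

Computing $\Delta(f,0)$ amounts to finding the largest number of entries of $f$ that a function $u(x_1)+v(x_2)$ can match. The trees play no role. We give a routine reduction from MAX-CUT.

Take a graph with vertex set $V$, with $e$ edges, and with maximum cut $w$. Form a partial matrix with a row for each vertex and a column for each ordered pair $(i,j)$ of adjacent vertices. That column has a $1$ in row $i$, a $0$ in row $j$, and no other specified entry. Given $u$, one entry of the column can always be matched, and both can be matched exactly when $u(i)-u(j)=1$. The edges with $|u(i)-u(j)|=1$ all cross the cut defined by the parity of $\lfloor u\rfloor$, and every cut arises from a $0$–$1$ valued $u$. So the largest number of matches is $2e+w$.

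Replace each row and each column by $t=\#V+2e$ copies. The largest number of matched specified entries becomes $t^2(2e+w)$; the upper bound follows by selecting a random copy of each row and column. Let $n$ be the number of entries of the enlarged matrix. Fill its unspecified positions with distinct numbers $2n,4n,8n,\dots$, which have polynomial bit length.

Regard matched entries as edges between rows and columns. Their alternating sum around any cycle is zero. In a cycle containing a filled position, the filled positions would contribute at least $2n$ in absolute value and the others at most $n$, which is impossible. The matched filled positions therefore form a forest on $t^2$ vertices, so there are fewer than $t^2$ of them. The optimum thus lies in the interval $[t^2(2e+w),\,t^2(2e+w+1))$, and it determines $w$. □
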